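# Optimal Bit Complexity of Hyperbolic Tree Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Trees embed in hyperbolic space with distortion $1+\varepsilon$, but the known constructions need long coordinates. For a tree with $n$ nodes, longest path $\ell$ and maximum degree $\Delta$, the bound of De Sa, Gu, Ré and Sala is $O(\frac{\ell}{\varepsilon}\log\Delta)$ bits per node. We give a construction in the hyperbolic plane that uses $O(\log n\cdot\log\frac{\log n}{\varepsilon})$ bits per node, an exponential improvement in $1/\varepsilon$ and, for deep trees, in $\ell$. For $\varepsilon\ge 1/n$, we prove that no number format does asymptotically better in any dimension. More generally, we determine the optimal number of bits up to an absolute constant for all $n$, $\ell$, $\Delta\ge3$, $\varepsilon\le1$ and all dimensions. We also characterize the tradeoff for ordinary floating point in the half-space model. There each added dimension halves the worst-case significand, and in dimension $\lfloor\log_2 n\rfloor+1$ every coordinate can be zero or a signed power of two.

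## 1 Introduction

Hyperbolic space is a popular host for hierarchical data because every tree embeds in it with distortion arbitrarily close to one [17]. De Sa, Gu, Ré and Sala [6] showed that this fidelity has a price in numerical precision. Their Proposition 3.1 embeds a tree in $r$ dimensions with distortion $1+\varepsilon$ using

$$O\!\left(\frac{\ell}{\varepsilon}\Big(1+\frac{\log\Delta}{r}\Big)\right)\tag{1}$$

bits per component, and they give a matching lower bound for one family of trees when $r=2$. Later work has developed arithmetic for such long coordinates [19, 20, 21]. To our knowledge, (1) is still the best published guarantee, and it is the one used in [19]. It suggests that long paths are inherently expensive and that dimensions beyond $\log\Delta$ do not help.

We show that both conclusions depend on how points are stored. The bound (1) measures how far the embedding reaches from the origin, which determines the cost of fixed-point coordinates. Some distant points, however, have short descriptions, and every tree can be placed on such points.

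We begin with ordinary floating-point numbers in the half-space model. Placing the largest child of each node directly below it leaves at most $\log n$ nonzero signed binary digits in the horizontal coordinates of any point. Distributing these digits among the coordinates gives significands of

$$O\!\left(1+\frac{\log\Delta}{\varepsilon}\min\Big\{\frac{\ell}{r},\frac{n}{2^r}\Big\}\right)$$

bits for every $r$, with exponents of logarithmic length. For bounded degree we prove that this is essentially tight.

We then consider arbitrary formats, meaning any rule that decodes bit strings into hyperbolic points without knowing the tree. Our main result is that the optimal number of bits per node is

$$\Theta\!\left(\log n\cdot\log\Big(1+\min\Big\{L,\frac{\log L}{\varepsilon}\Big\}\Big)\right),\qquad L=2+\frac{\ell}{\log n}.\tag{2}$$

The upper bound uses an explicit format in two dimensions, and the lower bound holds in every dimension. The quantity (2) is always $O(\ell+\log n)\subseteq O(\ell\log\Delta)$, so it saves at least a factor of order $1/\varepsilon$ over the total cost of (1). For $n$-node trees of bounded degree and constant $\varepsilon$, the worst-case cost falls from order $n$ to $\Theta(\log n\log\log n)$.

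Finally, we show that leaving fixed point is necessary. In the precision measure of [6], for $\varepsilon\le0.1$, the bound (1) is tight in every dimension and for every tree other than a path.

Appendix B discusses earlier work and the ideas we borrow. Complete proofs are in Appendices C and D.

## 2 Background

We fix the models of hyperbolic space, the fidelity measures, and the way bits are counted. We write $\log$ for $\log_2$. All implied constants are absolute.

**Hyperbolic spaces.** Let $\mathbb H_r$ be hyperbolic space of dimension $r\ge2$ and curvature $-1$. The Poincaré ball model is the open unit ball with length element $2\|dz\|/(1-\|z\|^2)$. The half-space model consists of points $P=(x,y)$ with $x\in\mathbb R^{r-1}$ and $y>0$. Its distance satisfies

$$2\cosh d_H(P,P')=\frac{\rho(P,P')^2}{yy'},\qquad \rho(P,P')^2=\|x-x'\|^2+y^2+y'^2.\tag{3}$$

**Embeddings and fidelity measures.** Trees are unweighted, with path metric $d_T$. An embedding $f$ has (worst-case) *distortion* at most $1+\varepsilon$ if, for some *scale* $s>0$,

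$$s\,d_T(u,v)\le d_H(f(u),f(v))\le(1+\varepsilon)\,s\,d_T(u,v)\quad\text{for all }u,v.$$

If every node is strictly closer to its neighbors than to all other nodes, the mean average precision (MAP) is $1$.

Let $\mathcal T=\mathcal T(n,\ell,\Delta)$ be the class of trees with at most $n$ nodes, longest path at most $\ell$, and maximum degree at most $\Delta$. We assume $n\ge4$, $2\le\ell\le n$, $\Delta\ge3$ and $0<\varepsilon\le1$. We also assume that some tree in $\mathcal T$ has exactly $n$ nodes, since otherwise $n$ can be decreased. Set

$$K=\lfloor\log\Delta\rfloor,\quad L=2+\frac{\ell}{\log n},\quad M=\min\Big\{L,\frac{\log L}{\varepsilon}\Big\},\quad Q=\min\Big\{\frac\ell r,\frac n{2^r}\Big\}.$$

**Number formats.** A *$p$-bit float* is a number $\mu2^j$ with $\mu,j\in\mathbb Z$ and $|\mu|<2^p$. We count the bits of the exponent $j$ separately.

A *$b$-bit format* is any map $\{0,1\}^b\to\mathbb H_r$. It may depend on $n,\ell,\Delta,\varepsilon$, but not on the tree. Let $B=B(n,\ell,\Delta,r,\varepsilon)$ be the least $b$ for which some $b$-bit format has the property that every tree in $\mathcal T$ embeds in its image with distortion at most $1+\varepsilon$. This definition covers every model of $\mathbb H_r$ and every way of writing coordinates. The scale may vary from tree to tree.

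## 3 Combinatorial Constructions

All of our upper bounds come from one algorithm with two free inputs: the heights of the nodes, and a rule that assigns digits to coordinates. We first show that the distortion is insensitive to both. We then choose the rule to suit floating point, and finally choose the heights to obtain an optimal format.

### 3.1 A Half-Space Construction

Root the tree anywhere, and let $\operatorname{size}(v)$ be the number of nodes in the subtree of $v$. Order the children of each node by decreasing size. The $j$th child $c$ receives a *sign word* $\sigma(c)$, obtained by writing $j$ in binary, deleting the leading $1$, and replacing each $0$ by $-1$. The word has length $\lfloor\log j\rfloor\le K$, and it is empty for the first child.

Let $t(v)$ be the total length of the sign words on the path from the root to $v$. A $j$th child has at most $1/j$ of the size of its parent, so

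$$\operatorname{size}(v)\le n2^{-t(v)},\qquad\text{and hence}\qquad t(v)\le\lfloor\log n\rfloor.\tag{4}$$

> **Algorithm 1: Half-space construction**
>
> **Input:** a rooted tree; integer heights $h(v)$ with $h(\text{root})=0$; for each internal node $a$, a *routing* $\pi_a:\{1,\dots,K\}\to\{1,\dots,r-1\}$.
>
> 1. Set $x(\text{root})=0$.
> 2. For each node $a$, from the top down, and each child $c$ of $a$, set
> $$x(c)=x(a)+\sum_i\sigma_i(c)\,2^{-h(a)-i}\,\mathbf e_{\pi_a(i)}.$$
>
> **Output:** $f(v)=(x(v),y(v))$, where $y(v)=2^{-h(v)}$.

Here $\mathbf e_1,\dots,\mathbf e_{r-1}$ is the standard basis. A path of first children is vertical, so it adds no digits to $x$ however long it is.

### 3.2 Analyzing the Construction

If $w$ is the lowest common ancestor of $u$ and $v$, then $\rho(f(u),f(v))$ is within a factor $2^{O(K)}$ of $y(w)$. By (3), the hyperbolic distance is therefore $\ln 2\cdot(h(u)+h(v)-2h(w))$ up to an additive $O(K)$. Long edges absorb this error.

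**Lemma 3.1.** *Let $\tau\ge40K/\varepsilon$, and suppose that $|h(c)-h(a)-\tau|\le\varepsilon\tau/8$ whenever $c$ is a child of $a$. Then, for any routings, Algorithm 1 has distortion at most $1+\varepsilon$ and MAP $1$.*

Taking $h=\tau\cdot\text{depth}$ and varying the routings gives our first improvement of (1).

**Theorem 3.2.** *Let $\tau=\lceil40K/\varepsilon\rceil$. For each statement below, every tree in $\mathcal T$ has an embedding in the half-space model of $\mathbb H_r$, with distortion at most $1+\varepsilon$ and MAP $1$, that satisfies it.*

1. *Every coordinate is a $p$-bit float, where $p\le1+4\tau Q$.*
2. *If $r\ge\lfloor\log n\rfloor+1$, every coordinate is zero or a signed power of two.*
3. *Every coordinate is a sum of at most $\lceil\frac{\log n}{r-1}\rceil$ signed powers of two.*

*All exponents lie in $[-\tau\ell,0]$, so each takes $\log\frac{\ell\log\Delta}{\varepsilon}+O(1)$ bits.*

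In case 2, a whole component costs the logarithm of the planar bound (1), plus a constant. Case 3 describes floating-point expansions, the number type used in [19, 21], with a number of terms that does not depend on $\ell$ or $\varepsilon$. The exponent field is short, but it may be wider than that of a hardware double.

### 3.3 Improving the Construction

In the plane, Theorem 3.2 stores about $\log n$ exponents per node, and nearly all of the bits go to these. Lemma 3.1 allows each edge length to change by a factor $1\pm\varepsilon/8$. We use this freedom to shorten the exponents.

On a vertical path, we weight each node by the number of nodes that branch off there. We place the weighted median at a coarsely rounded offset from the nearer end, and recurse on both sides. A node carrying a fraction $\omega/W$ of the weight is then located by about $\log(W/\omega)$ short offsets. These logarithms telescope along any path from the root, so $O(\log n)$ offsets describe a point.

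**Theorem 3.3 (Main theorem).** *For every $r\ge2$,*
$$B(n,\ell,\Delta,r,\varepsilon)=\Theta\big(\log n\cdot\log(1+M)\big).$$
*The upper bound is attained by Algorithm 1 in $\mathbb H_2$, with MAP $1$.*

For unrestricted $n$-node trees, this is $\Theta(\log n\cdot\log\frac{\log n}{\varepsilon})$ when $\varepsilon\ge1/n$, and $\Theta(\log^2n)$ for smaller $\varepsilon$. The lower bound is Theorem 4.3 below.

## 4 Lower Bounds

We now bound the cost of arbitrary embeddings, first in fixed point, then in floating point, and last in any format.

### 4.1 Fixed Point

In [6], the precision of a point $z$ of the Poincaré ball is $\log\frac1{1-\|z\|}$. In this measure (1) cannot be improved.

**Proposition 4.1.** *Let $\varepsilon\le0.1$, and let $T$ have maximum degree exactly $\Delta\ge3$ and longest path exactly $\ell$. Every embedding of $T$ in $\mathbb H_r$ with distortion at most $1+\varepsilon$ has scale*
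$$s\ge\frac1\varepsilon\max\Big\{0.04,\ \frac{\ln\Delta}{r-1}-1.5\Big\}.$$
*Consequently, some embedded point $z$ has $1+\log\frac1{1-\|z\|}=\Omega\big(\frac\ell\varepsilon(1+\frac{\log\Delta}r)\big)$.*

### 4.2 Floating Point

Each branching forces some horizontal coordinate to be large on one of the two branches. Far down that branch, a short significand cannot record any further change in this coordinate. Nested branchings therefore use up the coordinates one at a time.

**Theorem 4.2.** *There is an absolute constant $Q_0$ such that, if $Q\ge Q_0$, some tree in $\mathcal T$ has the following property. If it is embedded in the half-space model of $\mathbb H_r$ with distortion at most $1+\varepsilon$ using $p$-bit floats, with unrestricted exponents, then $p+\log r=\Omega(Q/\varepsilon)$.*

For bounded $\Delta$ and $Q\ge Q_0$, this matches Theorem 3.2 up to a constant factor and the additive $\log r$. When $\ell=n$, it shows that polylogarithmic significands require $r\ge\log n-O(\log\log n)$.

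### 4.3 Arbitrary Formats

**Theorem 4.3.** *Suppose that every tree in $\mathcal T$ embeds in a finite set $C\subset\mathbb H_r$ with distortion at most $1+\varepsilon$. Then $\log|C|=\Omega(\log n\cdot\log(1+M))$.*

The proof embeds a subdivided binary tree and descends it, always taking the branch with fewer points of $C$ beyond it. The root, the final leaf and $\log|C|$ further bits then determine the subdivision lengths. Since there are many choices of lengths, $C$ must be large.

We draw three conclusions.

- Long paths force a large radius, but they do not force long descriptions.
- With ordinary floats, the worst-case significand shrinks exponentially with the dimension, up to dimension about $\log n$.
- With an optimal format, additional dimensions save at most a constant factor.

## 5 Conclusion and Future Work

We determined, up to a constant factor, how many bits per node are needed to embed trees in hyperbolic space with distortion $1+\varepsilon$. The results are theoretical and concern storage. We have not studied whether gradient-based training can stay on the sparse point sets used here. The leading constant in Theorem 3.3 and the tight bound for weighted trees remain open.

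## References

1. S. Alstrup, I. L. Gørtz, E. B. Halvorsen, E. Porat. Distance labeling schemes for trees. ICALP 2016. arXiv:1507.04046.
2. J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.* 56, 1986.
3. M. Bridson, A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
4. F. Chung, R. Graham, D. Coppersmith. On trees containing all small trees. In *The Theory and Applications of Graphs*, 1981.
5. W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić, P. Parys. Universal trees grow inside separating automata. SODA 2019.
6. C. De Sa, A. Gu, C. Ré, F. Sala. Representation tradeoffs for hyperbolic embeddings. arXiv:1804.03329, 2018.
7. D. Eppstein, M. Goodrich. Succinct greedy graph drawing in the hyperbolic plane. arXiv:0806.0341, 2008.
8. O. Freedman, P. Gawrychowski, P. Nicholson, O. Weimann. Optimal distance labeling schemes for trees. PODC 2017. arXiv:1608.00212.
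9. C. Gavoille, M. Katz, N. Katz, C. Paul, D. Peleg. Approximate distance labeling schemes. ESA 2001.
10. C. Gavoille, D. Peleg, S. Pérennes, R. Raz. Distance labeling in graphs. *J. Algorithms* 53, 2004.
11. M. Goldberg, E. Livshits. On minimal universal trees. *Math. Notes* 4, 1968.
12. M. Gromov. Hyperbolic groups. In *Essays in Group Theory*. Springer, 1987.
13. M. Jurdziński, R. Lazić. Succinct progress measures for solving parity games. LICS 2017. arXiv:1702.05051.
14. K. Mehlhorn. Nearly optimal binary search trees. *Acta Informatica* 5, 1975.
15. E. Park, A. Vigneron. Embeddings and near-neighbor searching with constant additive error for hyperbolic spaces. arXiv:2402.14604, 2024.
16. D. Rawal, S. Vishwanath. Minimax rates for hyperbolic hierarchical learning. arXiv:2601.20047, 2026.
17. R. Sarkar. Low distortion Delaunay embedding of trees in hyperbolic plane. Graph Drawing 2011.
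18. D. Sleator, R. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26, 1983.
19. M. van Spengler, P. Mettes. Low-distortion and GPU-compatible tree embeddings in hyperbolic space. ICML 2025. arXiv:2502.17130.
20. T. Yu, C. De Sa. Numerically accurate hyperbolic embeddings using tiling-based models. NeurIPS 2019.
21. T. Yu, C. De Sa. Representing hyperbolic space accurately using multi-component floats. NeurIPS 2021.

## A Glossary of Symbols

| Symbol | Meaning |
|---|---|
| $n,\ \ell,\ \Delta$ | bounds on the number of nodes, longest path and degree |
| $r,\ 1+\varepsilon,\ s$ | dimension, distortion and scale |
| $K,L,M,Q$ | derived parameters (Section 2) |
| $B,\ p$ | optimal bits per node; significand length |
| $\sigma(c),\ t(v)$ | sign word of $c$; number of signs from the root to $v$ |
| $h,\ \tau,\ \pi_a$ | heights, nominal edge length and routings |
| $u\wedge v$ | lowest common ancestor |
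| $(u\mid v)_o$ | Gromov product $\frac12(d_H(o,u)+d_H(o,v)-d_H(u,v))$ |

## B Related Work

The closest work is [6], which extends and analyzes Sarkar's construction [17]. It also gives a covering argument that about $d$ bits are needed, in any model, to approximate *every* point of a ball of radius $d$. Our formats are consistent with this because they represent only a sparse subset of the ball. Van Spengler and Mettes [19] improve the placement of children and implement it with floating-point expansions, keeping the bound (1). Yu and De Sa [20, 21] control the representation error of general points using tilings and multi-component floats in the half-space, and [20] reports empirical compression. Rawal and Vishwanath [16] prove a curvature lower bound for Galton–Watson trees, with constants that depend on distortion and dimension. Proposition 4.1 gives the tight dependence on both for $\varepsilon\le0.1$, by extending the star argument of [6].

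Eppstein and Goodrich [7] used heavy paths [18] and dyadic rationals to obtain $O(\log n)$-bit coordinates in the hyperbolic plane. Their embeddings support greedy routing, with no distortion guarantee. We take from them the idea of using heavy paths to shorten hyperbolic coordinates. Dyadic approximations of the half-space with additive error are standard; see, for example, [15].

Our sign words, and the simpler of our two planar formats, are variants of the succinct tree coding of Jurdziński and Lazić [13] and of exact distance labels [1, 8]. Splitting at weighted medians comes from nearly optimal search trees [14]. The image of a format is an approximate, geometric analogue of a universal tree, for which quasi-polynomial bounds are known in the exact setting [4, 5, 11]. Subdivided binary trees are the usual hard instances for distance labeling [10].

Abstract $(1+\varepsilon)$-approximate distance labels for trees take $\Theta(\log n\log\frac1\varepsilon)$ bits [8]; see also [1, 9]. Such labels need not describe points of any metric space. For constant $\varepsilon$ they take $O(\log n)$ bits, so their lower bounds do not imply Theorem 4.3. Requiring the labels to be hyperbolic points costs an extra factor $\Theta(\log\log n)$.

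## C Combinatorial Construction Proofs

### Distortion

**Proof of Lemma 3.1.** For a child $c$ of $a$, write $x(c)=x(a)+y(a)g(c)$. Then $g(c)\in2^{-K}\mathbb Z^{r-1}$ and $\|g(c)\|<1$.

The coordinates of $g(c)$ sum to $\sum_i\sigma_i(c)2^{-i}$. This number determines the sign word: it vanishes only for the empty word, and otherwise its sign is $\sigma_1(c)$, so we can remove the first term and repeat. Distinct siblings $c,c'$ therefore satisfy $\|g(c)-g(c')\|\ge2^{-K}$.

The height increases by at least $\frac78\tau\ge K+3$ along each edge. Summing a geometric series gives
$$\|x(u)-x(a)\|\le2y(a)\quad\text{for every descendant }u\text{ of }a.$$

Let $u\ne v$, $w=u\wedge v$ and $\rho=\rho(f(u),f(v))$. The last bound gives $\rho^2\le18y(w)^2$. If $w\in\{u,v\}$, then $\rho\ge y(w)$. Otherwise $u$ and $v$ lie in the subtrees of distinct children $c,c'$ of $w$, and
$$\rho\ge\|x(u)-x(v)\|\ge2^{-K}y(w)-2y(c)-2y(c')\ge2^{-K-1}y(w).$$

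Put $d_h=h(u)+h(v)-2h(w)$ and $d=d_H(f(u),f(v))$. By (3), $2\cosh d=(\rho/y(w))^2\,2^{d_h}$. Since $e^d\le2\cosh d\le2e^d$,
$$d_h-2K-3\le d/\ln2\le d_h+5.$$
Thus $|d/\ln2-d_h|\le5K\le\varepsilon\tau/8$. By hypothesis, $|d_h-\tau d_T(u,v)|\le\varepsilon\tau d_T(u,v)/8$. Together these give
$$1-\frac\varepsilon4\le\frac{d}{\tau\ln2\cdot d_T(u,v)}\le1+\frac\varepsilon4.$$
The distortion is at most $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+2\varepsilon/3$. This is less than $2$, so neighbors are strictly closer than non-neighbors. ∎

### Floating-point upper bounds

**Proof of Theorem 3.2.** Take $h=\tau\cdot\text{depth}$ and write $m=r-1$. Lemma 3.1 applies for all routings. Each $y(v)$ is a power of two. The vector $x(v)$ consists of $t(v)$ terms $\pm2^{-h(a)-i}$, whose exponents are distinct because $\tau>K$. All exponents lie in $[-\tau\ell,0]$.

A coordinate whose terms have exponents among $p$ consecutive integers is a $p$-bit float. In particular, if its terms come from $b$ consecutive edges, it is a $b\tau$-bit float.

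*Routing by count.* Let $\pi_a(i)=\min\{t(a)+i,m\}$. Coordinates $1,\dots,m-1$ of $x(v)$ receive at most one term each. If $t(v)\le m$, so does coordinate $m$, and with (4) this proves statement 2. If $t(v)>m$, let $c$ be the first node on the path to $v$ with $t(c)\ge m$. The terms of coordinate $m$ come from the edge into $c$ and the later edges of the path. By (4), these number at most $\operatorname{size}(c)\le n2^{-m}$. Hence $p\le\max\{1,\tau n2^{-m}\}$ suffices.

*Routing by depth.* Internal nodes have depths $0,\dots,\ell-1$. If $m<\ell$, divide these depths into at most $m$ blocks of at most $\lceil\ell/m\rceil$ consecutive values, and give each block its own coordinate. Then $p\le2\tau\ell/m$ suffices. If $m\ge\ell$, give each depth $\lfloor m/\ell\rfloor$ coordinates of its own, and divide $\{1,\dots,K\}$ evenly among them in consecutive blocks. Then $p\le\lceil K/\lfloor m/\ell\rfloor\rceil\le1+2\tau\ell/m$ suffices.

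Since $m\ge r/2$, the better of these two routings gives $p\le1+4\tau Q$, which is statement 1.

*Cyclic routing.* Let $\pi_a(i)\equiv t(a)+i\pmod m$. Each coordinate receives at most $\lceil t(v)/m\rceil$ terms, and (4) gives statement 3. ∎

### The optimal format

We first round the heights on a single path. Set
$$\Lambda=\lceil L\rceil,\qquad I=\lfloor\log\Lambda\rfloor+2,\qquad q=\lceil\log(16I/\varepsilon)\rceil,\qquad\eta=2^{-q}.$$
Let $\tau$ be the least power of two that is at least $\max\{2^{q+1},40K/\varepsilon\}$. Let $G$ consist of $\tau\Lambda$ and all $(q+1)$-bit floats in $[\tau/2,\tau\Lambda]$.

The $(q+1)$-bit floats in $[2^j,2^{j+1})$ are the $2^q$ multiples of $2^{j-q}$ in that range. Hence $G$ is a set of integers that contains $\tau$, and
$$|G|\le2^qI+1=O(I^2/\varepsilon).$$
Moreover, every $z\in[\tau/2,\tau\Lambda]$ is within $\eta z$ of an element of $G$.

**Lemma C.1.** *Let $\omega_0,\dots,\omega_k>0$ have sum $W$, where $k<\Lambda$. There are integers $\phi(0)=0,\phi(1),\dots,\phi(k)$ such that consecutive differences lie within $\varepsilon\tau/8$ of $\tau$, and each $\phi(i)$ is a signed sum of at most $3+\log(W/\omega_i)$ elements of $G$.*

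**Proof.** Put $\omega_i=0$ for $k<i<\Lambda$. Give each $i\in\{0,\dots,\Lambda-1\}$ the mass $\nu_i=\frac12(\omega_i/W+1/\Lambda)$, so that the total mass is $1$.

Start with the interval $[0,\Lambda]$ at level $0$. If an interval $[a,b]$ at level $j$ has an interior integer, split it at a weighted median $c$ of its interior integers. This gives intervals $[a,c]$ and $[c,b]$ at level $j+1$, each with at most half the interior mass. An interval at level $j$ thus has interior mass at most $2^{-j}$. If it is split at $c$, then $\nu_c\le2^{-j}$, so
$$j\le1+\log\Lambda,\qquad\text{and}\qquad j\le1+\log(W/\omega_c)\ \text{ if }c\le k.\tag{5}$$
In particular, every interval has level at most $I$.

Set $\phi(0)=0$ and $\phi(\Lambda)=\tau\Lambda$. The *slope* of $[a,b]$ is $\alpha=(\phi(b)-\phi(a))/(b-a)$. We maintain the invariant that slopes at level $j$ lie in $[(1-\eta)^j\tau,(1+\eta)^j\tau]$. Since $\eta I\le\varepsilon/16$, such slopes are within $\varepsilon\tau/8$ of $\tau$.

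When $[a,b]$ is split at $c$, let $z=\alpha\min\{c-a,b-c\}$, which lies in $[\tau/2,\tau\Lambda]$. Choose $\gamma\in G$ with $|\gamma-z|\le\eta z$. Set $\phi(c)=\phi(a)+\gamma$ if $c-a\le b-c$, and $\phi(c)=\phi(b)-\gamma$ otherwise. This differs from linear interpolation by at most $\eta\alpha\min\{c-a,b-c\}$. Both new slopes are therefore within $\eta\alpha$ of $\alpha$, and the invariant is preserved.

The final intervals have length one, so their slopes are the consecutive differences of $\phi$. By induction, the value of $\phi$ at either endpoint of a level-$j$ interval is a signed sum of at most $j+1$ elements of $G$. Its split point needs at most $j+2$ elements, and (5) completes the proof. ∎

**Proof of the upper bound in Theorem 3.3.** Since $\mathbb H_2$ embeds isometrically in $\mathbb H_r$, we may take $r=2$. We give one format for each term in the definition of $M$.

*Exact heights: $O(\log n\log L)$ bits.* Take $h=\tau\cdot\text{depth}$. For each edge on the path from the root to $v$, write its sign word followed by a separator. The resulting string determines $f(v)$ without reference to the tree.

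By (4), the signs divide the separators into at most $\kappa=\lfloor\log n\rfloor+1$ possibly empty runs, with lengths $m_i$ summing to at most $\ell$. Write each $m_i$ in a self-delimiting binary code of $O(1+\log(1+m_i))$ bits. By concavity, the whole string takes $O(\kappa+\kappa\log(1+\ell/\kappa))=O(\log n\log L)$ bits.

*Rounded heights: $O(\log n\log(1+\varepsilon^{-1}\log L))$ bits.* Call the edge into $c$ *cut* if $c$ is not a first child, or if the depth of $c$ is a multiple of $\Lambda$. The uncut edges partition the nodes into *chains* of at most $\Lambda$ nodes each. A path from the root has at most $\log n+\ell/\Lambda\le2\log n$ cut edges.

On a chain $a_0,\dots,a_k$, listed from the top, set $\omega_i=\operatorname{size}(a_i)-\operatorname{size}(a_{i+1})$ for $i<k$, and $\omega_k=\operatorname{size}(a_k)$. These are positive integers with sum $\operatorname{size}(a_0)$. Apply Lemma C.1 and put $h(a_i)=h(a_0)+\phi(i)$. Across each cut edge, increase $h$ by exactly $\tau$. These heights satisfy the hypothesis of Lemma 3.1.

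A codeword is a sequence of *offset symbols* $\pm\gamma$, with $\gamma\in G$, and *sign symbols*, padded with blanks. The decoder starts from $(x,h)=(0,0)$ and reads the symbols in order:

- An offset symbol is added to $h$.
- The $i$th symbol $\sigma\in\{\pm1\}$ of a maximal run of sign symbols adds $\sigma2^{-h-i}$ to $x$.

It returns $(x,2^{-h})$. This decoder does not depend on the tree.

To encode $v$, follow the path from the root to $v$. On each chain, write the offsets of $\phi(i)$, where $a_i$ is the last node visited on that chain. On each cut edge, write its sign word and then the offset $+\tau$. Uncut edges have empty sign words, so the decoder returns $f(v)$.

Suppose the path meets $J\le2\log n+1$ chains. Let $W^{(j)}$ be the total weight of the $j$th chain, and $\omega^{(j)}$ the weight of the last node visited on it. That weight counts the whole subtree in which the next chain starts, so $W^{(j+1)}\le\omega^{(j)}$. Therefore
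$$\sum_{j=1}^J\log\frac{W^{(j)}}{\omega^{(j)}}\le\log n.$$
The codeword thus has at most $(3J+\log n)+(J-1)+t(v)\le10\log n+3$ symbols. Each takes $O(\log|G|)=O(\log(1+\varepsilon^{-1}\log L))$ bits.

The shorter of the two formats uses $O(\log n\log(1+M))$ bits. ∎

## D Proofs of the Lower Bounds

### Fixed point

**Proof of Proposition 4.1.** At the image of a node of degree $\Delta$, take the unit tangent vectors pointing to the images of its neighbors. Let $2\mu$ be their minimum pairwise distance.

Among any three unit vectors, two have inner product at least $-1/2$, so $\mu\le\sqrt3/2$. The open balls of radius $\mu$ around the vectors are disjoint and lie in the shell with radii $1\pm\mu$. Hence
$$\Delta\mu^r\le(1+\mu)^r-(1-\mu)^r\le2^r\mu,$$
where the second step uses convexity on $[0,1]$. It follows that $\mu\le4\Delta^{-1/(r-1)}$.

Consider two neighbors that attain the minimum. Let $d_1,d_2\in[s,(1+\varepsilon)s]$ be their distances from the center, and $d_3\ge2s$ the distance between them. The cosine of the angle between them is $1-2\mu^2$, so the hyperbolic law of cosines reads
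$$\sinh^2\frac{d_3}2=(1-\mu^2)\sinh^2\frac{d_1-d_2}2+\mu^2\sinh^2\frac{d_1+d_2}2.$$
Convexity gives $\sinh(\varepsilon s/2)\le\frac\varepsilon2\sinh s$. Concavity of $1-e^{-2s}$ gives $\sinh((1+\varepsilon)s)\le(1+\varepsilon)e^{\varepsilon s}\sinh s$. Dividing by $\sinh^2s$, we get
$$1\le\varepsilon^2/4+\mu^2(1+\varepsilon)^2e^{2\varepsilon s}.$$
For $\varepsilon\le0.1$, this implies $\mu>0$ and $\varepsilon s\ge\ln(1/\mu)-0.1$. The two bounds on $\mu$ now give the bound on $s$.

One end of a longest path lies at a point $z$ with $d_H(0,z)\ge s\ell/2$. Since $d_H(0,z)\le\ln\frac2{1-\|z\|}$, the second claim follows. ∎

### Rigidity of embedded trees

We use three published facts.

- **Hyperbolicity** ([12]; [3, Chapter III.H.1]). There is a constant $\delta$ such that triangles in $\mathbb H_r$ are $\delta$-slim and $(u|v)_o\ge\min\{(u|z)_o,(z|v)_o\}-\delta$ for all points $u,v,z,o$. The constant is independent of $r$, because any four points lie in a totally geodesic subspace of dimension at most three.
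- **Stability of quasi-geodesics** ([3, Theorem III.H.1.7]). For each $\delta'$ there is an $R$ with the following property. Let $\psi$ map an interval into a geodesic space with $\delta'$-slim triangles, with $\frac12|t-t'|-2\le d(\psi(t),\psi(t'))\le2|t-t'|+2$. Then $\psi$ stays within distance $R$ of any geodesic joining its endpoints.
- **Bourgain's theorem** [2]. Every embedding of the complete binary tree of depth $k$ in Hilbert space has distortion $\Omega(\sqrt{\log k})$.

Fix $k_0\ge2$ so that the complete binary tree of depth $k_0$, denoted $T_0$, has no Euclidean embedding with distortion at most $3$. From now on we identify nodes with their images.

**Lemma D.1.** *There is an absolute constant $E\ge1$ with the following property. Let a tree containing $T_0$ be embedded in $\mathbb H_r$ with distortion at most $1+\varepsilon\le2$ and scale $s$. Put $\xi=Es$. Then:*

1. *$s\ge1/(E\varepsilon)$.*
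2. *$(u|v)_o\ge\min\{(u|z)_o,(z|v)_o\}-\xi$ for all points $u,v,z,o\in\mathbb H_r$.*
3. *$(u|v)_w\le\xi$ whenever the node $w$ lies on the tree path from $u$ to $v$.*

**Proof.** Suppose $s<1/(2k_0)$. Then $T_0$ lies in a hyperbolic ball of radius $1$, which we may center at the origin of the Poincaré model. On this ball, $2\|z-z'\|\le d_H(z,z')\le3\|z-z'\|$. This gives a Euclidean embedding of $T_0$ with distortion at most $3$, a contradiction. Hence $s\ge1/(2k_0)$.

For large enough $E$, this proves statement 2, and also statement 1 when $\varepsilon>0.1$. Proposition 4.1 gives statement 1 when $\varepsilon\le0.1$.

In the metric $d_H/s$, triangles are $2k_0\delta$-slim. If $a_0,a_1,\dots$ is the tree path from $u$ to $v$, then $\psi(t)=a_{\lfloor t\rfloor}$ satisfies the hypothesis of the stability theorem in this metric. So $w$ is within hyperbolic distance $Rs$ of the geodesic from $u$ to $v$, with $R$ absolute. The triangle inequality gives $(u|v)_w\le Rs$. ∎

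Both remaining proofs use the following trees. For positive integers $\lambda_1,\dots,\lambda_k$, take a complete binary tree of depth $k$, whose nodes we call *junctions*. Replace each edge between levels $i-1$ and $i$ by a path of length $\lambda_i$. Join the root by one edge to the root of a copy of $T_0$. The resulting tree $T(\lambda_1,\dots,\lambda_k)$ has maximum degree $3$. With $\lambda_{\max}=\max_i\lambda_i$, it has

$$\text{at most }2^{k+1}\lambda_{\max}+2^{k_0+1}\text{ nodes, and longest path at most }2k\lambda_{\max}+2k_0+1.\tag{6}$$

### Floating point

**Proof of Theorem 4.2.** Take $k=r+1$ and set every $\lambda_i$ equal to $\lambda=\lfloor Q/8\rfloor$. Then $2^{k+1}\lambda\le n/2$ and $2k\lambda\le3\ell/8$. By (6), the tree belongs to $\mathcal T$ when $Q_0$ is large. Consider an embedding as in the statement, with scale $s$. Lemma D.1 gives $s\ge1/E$, so $O(1)$ terms may be absorbed into $O(s)$.

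*Step 1: one branch points downward.* Let $a$ be the root. By (3), we can choose $o=(0,Y)$ with $Y$ so large that $|d_H(o,u)-\ln(Y/y(u))|\le1$ for every node $u$.

The subdivided binary tree has two branches at $a$. If $u$ and $u'$ lie in different branches, Lemma D.1 gives
$$\min\{(u|o)_a,(o|u')_a\}\le(u|u')_a+\xi\le2\xi.$$
So in at least one branch, every node $u$ has $(u|o)_a\le2\xi$. We work in that branch. There $d_H(o,u)=d_H(o,a)+d_H(a,u)+O(s)$, and hence $\ln(y(a)/y(u))=d_H(a,u)+O(s)$.

Let $u,v$ be nodes of the branch and let $w=u\wedge v$. Statement 3 of Lemma D.1 gives
$$\ln\frac{y(w)}{y(u)}=d_H(w,u)+O(s),\qquad d_H(u,v)=d_H(w,u)+d_H(w,v)+O(s),$$
and the first identity also holds with $v$ in place of $u$. By (3), it follows that $\ln\rho(u,v)=\ln y(w)+O(s)$. Thus, for $F=e^{c_1s}$ with an absolute constant $c_1>0$,
$$y(w)/F\le\rho(u,v)\le Fy(w),\qquad y(u)\le Fe^{-s\,d_T(w,u)}y(w).\tag{7}$$

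*Step 2: each junction uses up a coordinate.* Distinct $p$-bit floats $z,z'$ satisfy
$$|z-z'|\ge2^{-p-1}|z|.\tag{8}$$
This is clear if $z=0$ or $|z'|<|z|/2$. Otherwise each is an integer multiple of a power of two exceeding $2^{-p-1}|z|$, and their difference is a nonzero multiple of the smaller power.

Suppose, for a contradiction, that $e^{s\lambda}>2^{p+2}rF^3$. For a junction $w$ in the branch, let $Z(w)$ be the set of horizontal coordinates that are constant on the subtree of $w$. Suppose $w$ has child junctions $u,u'$. By (7),
$$y(u),\,y(u')<\frac{y(w)}{2^{p+2}rF^2}\le\frac{y(w)}{2F}.$$
Since $\rho(u,u')\ge y(w)/F$, we get $\|x(u)-x(u')\|^2\ge y(w)^2/(2F^2)$. Some coordinate $i$ therefore has $|x_i(u)-x_i(u')|\ge y(w)/(rF)$, and so $i\notin Z(w)$. One of the two junctions, say $u$, has $|x_i(u)|\ge y(w)/(2rF)$.

For every descendant $v$ of $u$, (7) now gives
$$|x_i(v)-x_i(u)|\le Fy(u)<\frac{y(w)}{2^{p+2}rF}\le2^{-p-1}|x_i(u)|.$$
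By (8), $x_i(v)=x_i(u)$. Hence $Z(u)\supseteq Z(w)\cup\{i\}$.

Repeating this from level $1$ to level $r+1$ produces $r$ distinct horizontal coordinates, but there are only $r-1$. We conclude that
$$(p+2)\ln2+\ln r\ge s(\lambda-3c_1).$$
Since $s\ge1/(E\varepsilon)$, the right side is $\Omega(Q/\varepsilon)$ when $Q_0$ is large. ∎

### Arbitrary formats

**Lemma D.2.** *Let $\varepsilon\le\theta\le1$ and $k\ge3$. Let $A$ be a nonempty finite set of integers, each at least $18E/\theta$, whose natural logarithms differ pairwise by at least $7\theta$. Suppose that every $T(\lambda_1,\dots,\lambda_k)$ with all $\lambda_i\in A$ embeds in a finite set $C\subset\mathbb H_r$ with distortion at most $1+\varepsilon$. Then $|C|^3\ge|A|^{k-2}$.*

**Proof.** Let $N=|C|$. Fix one such tree and an embedding with scale $s$, and let $o\in C$ be its root. Write $|z|=d_H(o,z)$ and $(z|z')=(z|z')_o$. If $w$ is an ancestor of $u$, statement 3 of Lemma D.1 gives
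$$d_H(w,u)-2\xi\le|u|-|w|\le d_H(w,u).\tag{9}$$
If $w=u\wedge v$, it also gives $0\le d_H(w,u)+d_H(w,v)-d_H(u,v)\le2\xi$. Combining these,
$$|w|-2\xi\le(u|v)\le|w|+\xi.\tag{10}$$

*Step 1: descend toward the smaller side.* Set $w_0=o$. Given a junction $w_i$ with $i<k$, define for each of its two child junctions $u$ the set
$$S(u)=\{z\in C:(u|z)\ge|w_i|+3\xi\}.$$
By (9), $(u|u)=|u|\ge|w_i|+6\xi$, so $u\in S(u)$. The sets for the two child junctions $u,u'$ are disjoint: a common point would give $(u|u')\ge|w_i|+2\xi$ by statement 2 of Lemma D.1, contrary to (10). Let $w_{i+1}$ be the child junction with the smaller set, breaking ties arbitrarily. The descent ends at a leaf $v=w_k$.

*Step 2: the leaf records the junctions.* For each integer $1\le j\le\log N$, let $\beta_j$ be the $2^j$th largest of the $N$ numbers $(v|z)$, $z\in C$, counted with multiplicity. These values depend only on $C$, $o$ and $v$.

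Fix $i<k$. Put $u=w_{i+1}$, and let $u'$ be the other child junction of $w_i$. By (10),
$$(v|u)\ge|u|-2\xi\ge|w_i|+4\xi,\qquad(v|u')\ge|w_i|-2\xi.$$
Statement 2 of Lemma D.1 then has two consequences:

- Every $z\in C$ with $(v|z)\ge|w_i|+4\xi$ lies in $S(u)$. So there are at most $|S(u)|$ such points.
- Every $z\in S(u)\cup S(u')$ has $(v|z)\ge|w_i|-3\xi$. So at least $2|S(u)|$ points satisfy this inequality.

Let $j_i$ be the integer with $|S(u)|<2^{j_i}\le2|S(u)|$. Then $1\le j_i\le\log N$, and
$$|w_i|-3\xi\le\beta_{j_i}<|w_i|+4\xi.$$

For $1\le i\le k-1$, put $\Gamma_i=\beta_{j_i}-\beta_{j_{i-1}}$. By (9),
$$s\lambda_i-9\xi\le\Gamma_i\le(1+\varepsilon)s\lambda_i+7\xi.$$
Since $9\xi\le\theta s\lambda_i/2$ and $\varepsilon\le\theta\le1$, we obtain
$$e^{-\theta}\le\frac{\Gamma_i}{s\lambda_i}\le e^{2\theta}.\tag{11}$$
In particular $\Gamma_i>0$, so $j_0>j_1>\dots>j_{k-1}$.

*Step 3: count.* Fix $\lambda_1\in A$ and $\lambda_k\in A$, and let $\lambda_2,\dots,\lambda_{k-1}$ range over $A$. Choose one embedding for each of these trees, and assign to the tree the triple
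$$\big(o,\ v,\ \{j_0,\dots,j_{k-1}\}\big).$$
There are at most $N\cdot N\cdot2^{\log N}=N^3$ triples. Because the $j_i$ decrease, the triple determines each $j_i$, and therefore each $\Gamma_i$.

By (11), $\ln(\Gamma_i/\Gamma_1)$ is within $3\theta$ of $\ln(\lambda_i/\lambda_1)$, whatever the scale. Two trees with the same triple thus have values of $\ln\lambda_i$ within $6\theta$ of each other. By the separation of $A$, these values are equal. The assignment is therefore injective, and $|A|^{k-2}\le N^3$. ∎

**Proof of Theorem 4.3.** Some tree in $\mathcal T$ has $n$ nodes, so $|C|\ge n$. This settles the case $M\le M_0$ for any absolute constant $M_0$. Assume now that $M>M_0$, with $M_0$ sufficiently large. Then $L\ge M$ and $n\ge L-2$ are large as well. Set
$$k=\Big\lfloor\frac{\log n}3\Big\rfloor,\qquad\theta=\max\{\varepsilon,L^{-1/8}\},\qquad A=\Big\{\big\lceil L^{1/4}e^{8\theta i}\big\rceil:\ i\in\mathbb Z,\ 0\le i\le\frac{\ln L}{64\theta}\Big\}.$$

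We check the hypotheses of Lemma D.2.

- Every element of $A$ is at least $L^{1/4}\ge L^{1/8}/\theta\ge18E/\theta$.
- Rounding up increases a natural logarithm by at most $L^{-1/4}\le\theta$, so the logarithms are $7\theta$-separated.
- Every element of $A$ is at most $L^{3/8}+1\le\sqrt L$. By (6), the trees have at most $2n^{1/3}\sqrt{n+2}+2^{k_0+1}\le n$ nodes. Their longest paths are at most $2k\sqrt L+2k_0+1\le(L-2)\log n=\ell$. So they belong to $\mathcal T$.

Finally,
$$|A|\ge\frac{\ln L}{64\theta}\ge\frac{\ln2}{64}\min\Big\{\frac{\log L}\varepsilon,\ L^{1/8}\Big\}\ge\frac{M^{1/8}}{100}.$$
Lemma D.2 gives
$$3\log|C|\ge(k-2)\Big(\frac18\log M-7\Big)=\Omega\big(\log n\cdot\log(1+M)\big).\qquad∎$$

The image of a $b$-bit format has at most $2^b$ points, so this also proves the lower bound in Theorem 3.3.
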